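\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\alw}{\mathord{\Box}}
\newcommand{\evt}{\mathord{\Diamond}}
\newcommand{\nxt}{\mathord{\circ}}
\newcommand{\eu}{\mathord{\uparrow}}
\newcommand{\ea}{\mathord{\updownarrow}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\en}{\mathit{en}}
\newcommand{\ample}{\mathit{ample}}
\newcommand{\Viol}{\textnormal{\textsc{Violation}}}
\newcommand{\mk}{\hat\tau}

\title{Ample-Set Reduction Beyond Closure Under Stuttering:\\
A Dichotomy for Linear-Time Properties Under Progress}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial-order reduction is normally applied only to properties that are closed
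under stuttering. This excludes many natural requirements on events, such as
immediate responses, deadlines and minimum pulse widths.

We determine how far the restriction can be lifted for reduction by ample sets.
We fix an $\omega$-regular property and take as input a network of finite
automata together with its reduced state graph. Runs are subject to a progress
assumption for invisible actions. We identify a decidable condition on the set
of violations, called \emph{elasticity}, and prove a dichotomy. If the condition
holds, the property can be checked exactly and in polynomial time, by running a
B\"uchi automaton of polynomial size on the unchanged reduced graph. If it
fails, checking is coNP-hard, and no such automata of polynomial size exist.

The tractable side contains every formula built by $\land$, $\lor$, ``next'' and
``always'' from formulas closed under stuttering. For these formulas the
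progress assumption is not needed.
\end{abstract}

\section{Introduction}

Model checkers for concurrent systems, such as SPIN~\cite{spin}, owe much of
their reach to partial-order reduction~\cite{valmari,peled,godefroid}. They
explore only some orderings of independent actions, and the resulting graph can
be exponentially smaller than the full state graph. The classical correctness
theorems apply to properties that are \emph{closed under stuttering}, that is,
insensitive to steps that change none of the observed variables.

Much work has gone into expressing requirements within this restriction.
P\u{a}un and Chechik~\cite{pc} argued that practical requirements concern
events. They wrote events in linear-time temporal logic (LTL) as \emph{edges}
$\eu A=\lnot A\land\nxt A$, and gave rules for proving that formulas with edges
are closed under stuttering. They also pointed out that some formulas of their
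language are not closed, and they regarded closure as a precondition for
practical use. Under this view we have to give up a requirement as simple as
\begin{quote}
\emph{When the guard opens, the press must be stopped within five steps.}
\end{quote}

Closure under stuttering is a means to an end, however. What the user needs is
an exact verdict at a cost comparable to the size of the reduced graph. We ask
for which properties this is possible, and we answer the question for all
$\omega$-regular properties in the following setting. Systems are networks of
finite automata, the reduction satisfies the usual ample-set
conditions~\cite{peled,cgp}, and an enabled invisible action is not ignored
forever unless some other action interferes with it.

The answer is given by a condition on words that we call \emph{elasticity}.
Roughly, given many stuttering steps of a violating behavior and a long interval
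before them, one must be able to move some of these steps into the interval and
still have a violation. If the violations of a fixed property are elastic, the
property can be checked in time polynomial in the network and its reduced graph.
The reduction algorithm is unchanged, and only the automaton that searches for
violations is replaced. For every other property the problem is coNP-hard, and
there is no replacement automaton of polynomial size. The latter statement uses
no complexity assumption. We also prove that elasticity is decidable.

The closest earlier approach to properties that are not closed under stuttering
gives semi-decision procedures based on structural reductions~\cite{pprt}. We
know of no earlier classification of the properties that can be decided
efficiently from an ample-set reduction.

Section~\ref{bg} fixes the model. Section~\ref{main} introduces elasticity and
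states the main theorem, which is proved in Sections~\ref{upper}
and~\ref{lower}. Section~\ref{edges} gives syntactic rules for formulas with
edges. Related work is discussed in Section~\ref{discussion}, and
Section~\ref{conclusion} concludes.

\section{Background}
\label{bg}

\paragraph{Properties.}
We use LTL over finitely many Boolean variables, with the operators $\nxt$
(next), $\alw$ (always), $\evt$ (eventually) and until. We describe a sequence
of valuations by its initial valuation and an infinite word. Letter $i$ of the
word is the set of variables that change between positions $i$ and $i+1$. The
empty set is a \emph{stuttering step} and is written $\tau$. A formula is
\emph{closed under stuttering} if its value depends only on the initial
valuation and on the subsequence of letters other than $\tau$. Thus stuttering
steps may be added or removed at infinitely many places.

More generally, let $\Sigma$ be any finite alphabet with a distinguished letter
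$\tau$. Let $L\subseteq\Sigma^\omega$ be an $\omega$-regular language, thought
of as the set of \emph{violations} of a property. From a B\"uchi automaton for
$L$ one can compute a morphism $h$ from $\Sigma^*$ onto a finite monoid $M$ such
that, for nonempty words $u_i$ and $u_i'$,
\begin{equation}\label{eq:h}
 \text{if $h(u_i)=h(u_i')$ for all $i$, then }\quad
 u_1u_2\cdots\in L\iff u_1'u_2'\cdots\in L
\end{equation}
(see~\cite{buchi}). Fix $p\ge1$ with $h(\tau^p)=h(\tau^{2p})$. By pairing $h$
with the length modulo $p$, we may assume that $h(u)$ determines $|u| \bmod p$.
We write $m\equiv m'$ if $m,m'\in M$ determine the same residue.

\paragraph{Networks.}
An \emph{interface} consists of a finite set of processes and a finite set
$\Gamma$ of actions. Each action $a$ has a nonempty set of participating
processes and a label $\ell(a)\in\Sigma$. It is \emph{invisible} if
$\ell(a)=\tau$, and \emph{visible} otherwise. Two actions are \emph{independent}
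if they have no process in common, and \emph{dependent} otherwise.

A \emph{network} gives each process a finite, deterministic, possibly partial
automaton over the actions in which it participates. An action is enabled in a
global state $s$ if all its participants can perform it, and they then perform
it together. We write $\en(s)$ for the set of enabled actions. A \emph{run} is
an infinite sequence of actions that can be executed from the initial state. It
is \emph{progressive} if no invisible action is enabled at some point and
independent of all actions taken from that point on.

The \emph{events} of a sequence of actions are the pairs $(a,k)$, standing for
the $k$-th occurrence of $a$. Two sequences are \emph{equivalent} if they have
the same events and order every two dependent events in the same
way~\cite{traces}. Each process performs the same actions in both, so a sequence
equivalent to a run is a run. Progress fails exactly when all participants of
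some invisible action stop for good in local states that enable it. Hence
equivalence also preserves progress.

\paragraph{Ample sets.}
An \emph{ample reduction} of a network is the graph $R$ explored from the
initial state when only the actions of a set $\ample(s)\subseteq\en(s)$ are
taken in each state $s$. These sets must satisfy the standard
conditions~\cite{cgp}:
\begin{description}
\item[C0] $\ample(s)$ is empty only if $\en(s)$ is empty.
\item[C1] If a path of the full state graph starts in $s$ and uses no action of
$\ample(s)$, then all its actions are independent of all actions of $\ample(s)$.
\item[C2] If $\ample(s)\ne\en(s)$, then all actions of $\ample(s)$ are invisible.
\item[C3] An action that is enabled in a state of a cycle of $R$ belongs to the
ample set of some state of that cycle.
\end{description}
Given equivalent sequences $\sigma$ and $\rho$, we say that an event $f$
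\emph{overtakes} an event $e$ if $f$ follows $e$ in $\sigma$ and precedes it in
$\rho$. We need the classical simulation argument~\cite{peled} in the following
form.

\begin{lemma}\label{lem:sim}
Every progressive run $\sigma$ is equivalent to a run $\rho$ of $R$ in which no
visible event overtakes any event.
\end{lemma}

\begin{proof}
We construct $\rho$ step by step, keeping the remainder of $\sigma$ a
progressive run from the current state $s$ of $R$. If its first action is in
$\ample(s)$, we take that action. Otherwise $\ample(s)$ is a nonempty set of
invisible actions, by C0 and C2. By progress, the remainder contains an action
dependent on one of them. By C1 it then contains an action of $\ample(s)$, and
the first such action is independent of everything before it. We move this
invisible action to the front and take it.

If the first remaining event were never taken, its action would from then on be
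always enabled and never ample. Since $R$ is finite, this contradicts C3. So
every event is eventually taken.
\end{proof}

\section{Reduction and Elasticity}
\label{main}

We give two meanings to checking a property on the reduced graph. The first
allows any algorithm. The second asks for an automaton that can take the place
of the usual automaton for the negated property.

\begin{definition}
$\Viol(L)$ is the following problem. The input is a network and an explicitly
listed graph, promised to be an ample reduction of it. The question is whether
the network has a progressive run with label in $L$.

A \emph{monitor} for $L$ over an interface is a nondeterministic B\"uchi
automaton $B$ over $\Gamma$ with the following property. For every network over
the interface and every ample reduction $R$ of it, the network has a progressive
run with label in $L$ if and only if $R$ contains a progressive run accepted by
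$B$.
\end{definition}

To see what a monitor must do, consider $\alw(\eu a\Rightarrow\nxt\eu b)$.
Suppose that one process raises $a$, raises $b$ and then idles, while another
performs a single invisible action. The reduction may always perform that action
first. The formula then holds on $R$, but it fails in the network, where the
action can occur between the two edges. A monitor can find this violation by
remembering the action and treating it as postponed.

Remembering a bounded number of actions takes polynomially many states. The
difficulty arises when many actions must be postponed over a long interval. It
disappears if some of these actions could just as well be performed inside the
interval. We now turn this into a definition that does not mention systems.

Let $N,K\ge1$. An \emph{$(N,K)$-request} is a finite word in which $K$
occurrences of $\tau$ are marked, none of them among the first $N$ letters or in
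the last position. The first $N$ letters form the \emph{window}. Every unmarked
letter has a \emph{slot}, namely the place between it and the preceding unmarked
letter (or the start of the word). So each mark lies in a slot, and the $N$
slots of the window are empty. A \emph{grant} is a word obtained by leaving each
mark in its slot or moving it to an earlier one, so that at least one mark
enters a slot of the window. For example, writing $\mk$ for a mark, $a\tau b\tau
cd$ is a grant of the $(2,2)$-request $abc\,\mk\mk\,d$.

\begin{definition}
An \emph{$(N,K)$-challenge} is a factorization of a word of $L$ into
\emph{pieces}, each of which is a single letter or an $(N,K)$-request. The
challenge is \emph{met} if all its requests can be replaced by grants so that
the resulting word is in $L$. The language $L$ is \emph{elastic} if, for some
$N$, every $(N,N)$-challenge is met.
\end{definition}

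Unmarking letters or shortening the window cannot create new grants. Hence, if
$N$ shows that $L$ is elastic, so does every larger number.

\begin{theorem}\label{thm:main}
Let $L$ be a fixed $\omega$-regular language.
\begin{enumerate}
\item[(a)] If $L$ is elastic, there is a constant $c$ such that $L$ has a
monitor with $O(|\Gamma|^c)$ states over every interface. The monitor can be
constructed in polynomial time, and $\Viol(L)$ can be solved in polynomial time.
\item[(b)] If $L$ is not elastic, then $\Viol(L)$ is NP-hard. Moreover, for even
$n$ there are interfaces with $n^{O(1)}$ actions and processes over which every
monitor for $L$ has $2^{\Omega(n)}$ states.
\item[(c)] It is decidable whether the language of a given B\"uchi automaton is
elastic.
\end{enumerate}
\end{theorem}

Call an LTL formula \emph{reducible} if, for every initial valuation, the words
that violate it form an elastic language.

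\begin{corollary}
Fix an LTL formula $F$. Given a network, an initial valuation and an ample
reduction, one can decide in polynomial time whether all progressive runs
satisfy $F$ if $F$ is reducible. Otherwise this problem is coNP-hard.
Reducibility is decidable.
\end{corollary}

\section{Elastic Properties}
\label{upper}

In this section we prove Theorem~\ref{thm:main}(a). Call two sequences
\emph{$c$-close} if they are equivalent and can both be read in full, one event
of one sequence at a time, so that at every moment at most $c$ events have been
read in just one of them. We show that a violation, if there is one, can be
chosen $c$-close to a run of $R$. We then show that a small automaton can guess
it.

\subsection{Rescheduling a Violation}

Suppose that every $(N,N)$-challenge is met. Let $\sigma$ be a progressive run
with label in $L$, and let $\rho$ be given by Lemma~\ref{lem:sim}.

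Call an event an \emph{anchor} if it overtakes no event, and a \emph{job}
otherwise. All jobs are invisible. There are infinitely many anchors, because
among the first $n$ events of $\sigma$ the one that comes last in $\rho$ is an
anchor. The anchors $v_1,v_2,\dots$ occur in the same order in both runs. For a
job $e$, let $r(e)$ and $d(e)$ be the numbers of anchors that precede it in
$\rho$ and in $\sigma$, respectively. No anchor overtakes $e$, so $r(e)\le
d(e)$.

A \emph{schedule} is an integer-valued function $t$ on jobs with $r\le t\le d$.
Its \emph{gap} $j$ is the set of jobs with $t(e)=j$. The size $n_j$ of this set
is finite, since only finitely many jobs have $r(e)\le j$. The schedule is
\emph{valid} if
\[
 \tau^{n_0}\,\ell(v_1)\,\tau^{n_1}\,\ell(v_2)\cdots\in L .
\]
The schedule $d$ is valid. Schedules ignore the dependencies between jobs, which
will be restored at the end. We say that a job $e$ \emph{spans} $j$ if $r(e)\le
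j$ and $t(e)\ge j+N$.

Elasticity lets us improve any place that is spanned by $N$ jobs. We cannot
simply repeat this and pass to the limit, since a limit of words of $L$ need not
be in $L$. The next proof shows that finitely many rounds suffice.

\begin{lemma}\label{lem:span}
There is a valid schedule in which every $j$ is spanned by fewer than $2N$ jobs.
\end{lemma}

\begin{proof}
Choose $0=j_0<j_1<\cdots$ so that $r(e)<j_k$ implies $d(e)<j_{k+1}$. A job has
\emph{class} $k$ if $j_k\le r(e)<j_{k+1}$, and then $d(e)<j_{k+2}$. Given a
valid schedule $t$ and a parity, we lower $t$ on the classes of that parity so
that it stays valid and every $j$ is spanned by fewer than $N$ of their jobs.
Doing this for both parities proves the lemma.

For each $k$ of the given parity, form a \emph{segment} from the gaps
$j_k,\dots,j_{k+2}-1$, each with the anchor that follows it. Its \emph{movable}
jobs are those of class $k$. For the odd parity, the gaps before $j_1$ form one
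more segment, with no movable jobs. We regard a segment as a finite object of
its own: a word divided into gaps and anchors, with an earliest permitted gap
for each movable job. A \emph{lowering} moves some movable jobs to earlier
permitted gaps. A segment is \emph{tidy} if no index is spanned by $N$ of its
movable jobs. Movable jobs of different segments never span the same index, so
it suffices to find tidy lowerings whose concatenation is in $L$.

The \emph{type} of a segment is the pair formed by its $h$-value and the set of
$h$-values of its tidy lowerings. There are finitely many types. Replace every
segment by a fixed representative of its type. By~\eqref{eq:h}, the resulting
word is in $L$. The total delay $\sum(t(e)-r(e))$ of the movable jobs of a
segment is now bounded by a number $P$ common to all segments.

We perform the following round $P$ times. In each untidy segment, mark $N$
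movable jobs that span a common index $j$. The factor from the anchor after gap
$j$ to the end of the segment is an $(N,N)$-request, since $N$ anchors precede
the marks and the last letter is an anchor. Its slots lie in gap $j$ or later,
so each grant is a lowering, and it decreases the total delay. These requests
and the remaining letters form a challenge. We meet it, and so stay in $L$.

A segment with total delay zero is tidy, so after $P$ rounds all segments are
tidy. By the definition of types, each original segment has a tidy lowering with
the same $h$-value as the one just obtained in its place. By~\eqref{eq:h}, the
concatenation of these lowerings is in $L$.
\end{proof}

The \emph{backlog} at $j$ is the set of jobs with $r(e)\le j<t(e)$. Its size is
\begin{equation}\label{eq:backlog}
 |\{e: r(e)\le j\}|-(n_0+\dots+n_j).
\end{equation}
Put $c_0=2N(p+1)$, and call $j$ a \emph{cut} if its backlog has at most $c_0$
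jobs.

\begin{lemma}\label{lem:cuts}
There is a valid schedule in which every $j$ with $n_j\ge p$ is a cut, and any
$N$ consecutive indices include a cut.
\end{lemma}

\begin{proof}
Start with the schedule of Lemma~\ref{lem:span}. Call a pair $i<j$ \emph{bad} if
$n_i\ge p$ and gap $j$ contains at least $2p$ jobs with $r(e)\le i$. As long as
there is a bad pair, take one with least $j$ and move $p$ of these jobs to gap
$i$. This creates no spans, and it changes neither $h(\tau^{n_i})$ nor
$h(\tau^{n_j})$.

Each job moves finitely often, and only finitely many jobs can ever lie in a
given gap. So every gap stabilizes, and the limit schedule is valid
by~\eqref{eq:h}. It has no bad pair $(i,j)$. Indeed, such a pair would be bad
from some stage on, and all later moves would involve only the finitely many
jobs with $r(e)\le j$. The process would then stop with a bad pair present.

In the limit schedule, suppose that $i$ is not a cut. Fewer than $2N$ jobs of
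its backlog span $i$. Hence some gap $j$ with $i<j<i+N$ contains at least $2p$
jobs of this backlog. Since $(i,j)$ is not bad, $n_i<p$. This proves the first
assertion. Since $n_j\ge p$, it follows that $j$ is a cut, which proves the
second.
\end{proof}

\begin{lemma}\label{lem:close}
The run $\rho$ is $c$-close to a sequence with label in $L$, where
$c=5N(p+1)+1$.
\end{lemma}

\begin{proof}
Take the schedule $t$ of Lemma~\ref{lem:cuts}. Let $\prec$ be the causal order,
that is, the transitive closure of the order on dependent events. Both $r$ and
$d$ are monotone for $\prec$. We make $t$ monotone by an exchange that is
standard in the scheduling of unit-time tasks~\cite{gjst}.

Go through the jobs in the order of $\rho$. At $e$, if some job $f\succ e$ has
$t(f)<t(e)$, choose one with least $t(f)$ and swap the two values. The result is
a schedule, because
\[
 r(e)\le r(f)\le t(f)<t(e)\le d(e)\le d(f).
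\]
After its turn, $e$ keeps its value, and $t(e)\le t(f)$ holds for all $f\succ
e$. Later swaps preserve this inequality, since a job whose value decreases
receives the value of one of its own successors. Every gap stabilizes as before,
and swaps preserve gap sizes. So the limit schedule is monotone and valid, and
by~\eqref{eq:backlog} it has the same cuts.

Let $\sigma'=G_0v_1G_1v_2\cdots$, where $G_j$ lists gap $j$ in the order of
$\rho$. If $e\prec v_j$ then $t(e)\le d(e)<j$, and if $v_j\prec e$ then $t(e)\ge
r(e)\ge j$. So $\sigma'$ respects $\prec$ and is equivalent to $\rho$. Its label
is in $L$.

We read the two sequences from cut to cut, counting $-1$ as a cut with empty
backlog. At a cut $j\ge0$, both have been read up to and including $v_{j+1}$.
The events read in just one sequence then form the backlog at $j$. Let $i<j$ be
consecutive cuts, so that $j-i\le N$. The jobs of $G_j$ with $r(e)>i$ occur in
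both portions to be read, and in the same order. We read each of them in
$\sigma'$ immediately after reading it in $\rho$. Every other event of either
portion is one of the following:
\begin{itemize}
\item one of at most $N$ anchors;
\item a job of $G_{i+1},\dots,G_{j-1}$, each of which has fewer than $p$ jobs;
\item a job of the backlog at $i$ or of the backlog at $j$.
\end{itemize}
So at most $1+N+pN+2c_0=c$ events are read in just one sequence at any moment.
\end{proof}

\subsection{The Monitor}

\begin{lemma}\label{lem:monitor}
Fix $L$ and $c$. The sequences in $\Gamma^\omega$ that are $c$-close to a
sequence with label in $L$ form the language of a B\"uchi automaton with
$O(|\Gamma|^c)$ states, which can be constructed in polynomial time.
\end{lemma}

\begin{proof}
The automaton reads $\rho$, guesses $\sigma'$, and runs an automaton for $L$ on
the label of $\sigma'$. It keeps two lists $\alpha,\beta\in\Gamma^*$ of total
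length at most $c$. They hold the events seen only in $\rho$ and only in
$\sigma'$, respectively.

On reading an action $a$, it does the following. If $a$ occurs in $\beta$, it
checks that the first occurrence is independent of everything before it in
$\beta$, and deletes that occurrence. Otherwise it checks that $a$ is
independent of all of $\beta$, and appends $a$ to $\alpha$. Guessing an action
of $\sigma'$ is an $\varepsilon$-move with the roles of $\alpha$ and $\beta$
exchanged. A computation is accepting if it has infinitely many moves of both
kinds, the automaton for $L$ accepts, and each list infinitely often is empty or
loses its first entry.

In an accepting computation every entry is eventually deleted, and the $k$-th
occurrence of an action in $\rho$ is matched with its $k$-th occurrence in
$\sigma'$. Suppose that $e$ precedes $f$ in $\rho$ and follows it in $\sigma'$.
By symmetry, assume that $f$ is guessed before $e$ is read. When $e$ is read,
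$f$ is in $\beta$, and $e$ is either behind it or absent from $\beta$. So $e$
and $f$ are checked for independence. Hence the two sequences are equivalent,
and they are $c$-close. Conversely, only events that the two sequences order
differently are ever checked, so every $c$-close pair passes all checks.

Removing the $\varepsilon$-moves and merging the acceptance conditions
multiplies the number of states by a constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $B$ be the automaton of Lemma~\ref{lem:monitor}, with $c$ as in
Lemma~\ref{lem:close}. If the network has a progressive run with label in $L$,
then $B$ accepts a progressive run of $R$, by Lemmas~\ref{lem:sim}
and~\ref{lem:close}. The converse holds because equivalence preserves runs and
progress. So $B$ is a monitor.

Progress is a generalized B\"uchi condition on $R$: for every invisible action
$a$, infinitely often $a$ is disabled or an action dependent on $a$ is taken.
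Thus $\Viol(L)$ is an emptiness test on the product of $R$ and $B$, which has
$O(|R|\,|\Gamma|^c)$ states.
\end{proof}

\section{Inelastic Properties}
\label{lower}

A language that is not elastic has an unmet challenge for every $N$. To prove
hardness we need such challenges of polynomial size, and we must be able to find
them efficiently. We do this first, and then prove parts (b) and (c) of
Theorem~\ref{thm:main}.

\subsection{Small Challenges}

Call a grant \emph{strong} if it puts at least $p$ marks into a single slot of
the window. A challenge is \emph{strongly met} if it can be met using only
strong grants.

\begin{lemma}\label{lem:strong}
$L$ is elastic if and only if, for some $N$ and $K$, every $(N,K)$-challenge is
strongly met.
\end{lemma}

\begin{proof}
If every $(N,K)$-challenge is strongly met, then $\max(N,K)$ shows that $L$ is
elastic, by unmarking letters and shortening windows.

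Conversely, suppose that every $(N,N)$-challenge is met, and take an
$(N,N+pN)$-challenge. Perform the following round $pN$ times. In each request in
which fewer than $pN$ marks have entered the slots of the original window,
choose $N$ marks that have not entered them. The current word of this piece,
with only these marks, is an $(N,N)$-request. The slots of its window lie within
those of the original window. Meet the resulting challenge. At the end, each
original window has at least $pN$ marks in its $N$ slots, and hence at least $p$
in one slot.
\end{proof}

For a request $b$, let $S(b)\subseteq M$ be the set of $h$-values of its strong
grants. For a letter $b$, let $S(b)=\{h(b)\}$. A pair $(m,S)\in M\times2^M$
\emph{bounds} a piece $b$ if $h(b)=m$ and $S(b)\subseteq S$. Let $T(N,K)$ be the
set of pairs that bound some letter or some $(N,K)$-request. Unmarking and
shortening cannot enlarge $S(b)$, so $T(N,K)$ can only shrink as $N$ or $K$
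grows. It therefore equals a fixed set $T_\infty$ for all large $N$ and $K$.

Call a sequence $(m_1,S_1)(m_2,S_2)\cdots$ \emph{losing} if $L$ contains a
product $u_1u_2\cdots$ of nonempty words with $h(u_i)=m_i$ for all $i$, but no
such product with $h(u_i)\in S_i$ for all $i$. The existence of a product of
either kind is recognized by a B\"uchi automaton that simulates the automaton
for $L$ on a guessed word $u_i$ in each step. So the losing sequences form an
effectively $\omega$-regular language.

By~\eqref{eq:h}, some $(N,K)$-challenge is not strongly met exactly when
$T(N,K)^\omega$ contains a losing sequence. Lemma~\ref{lem:strong} now gives
\begin{equation}\label{eq:losing}
 \text{$L$ is not elastic}\iff\text{$T_\infty^\omega$ contains a losing sequence.}
\end{equation}

To compute $S(b)$, we use a counter. A \emph{play} traverses a request from
right to left, starting with credit $0$. It may delete a mark and gain one
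credit. It may insert copies of $\tau$ immediately before an unmarked letter,
paying one credit for each. The credit must never be negative. A play is
\emph{strong} if it inserts at least $p$ copies before some letter of the
window.

The strong grants are exactly the results of the strong plays that end with
credit $0$. If a strong play ends with a multiple of $p$, it can spend the rest
at the place where it already inserted $p$ copies, without changing the
$h$-value. Since the final credit equals the loss in length,
\begin{equation}\label{eq:plays}
 S(b)=\{m\equiv h(b):\ \text{the result of some strong play on $b$ has $h$-value $m$}\}.
\end{equation}
Thus spare credit does no harm. This is the reason for using strong grants.

\begin{lemma}\label{lem:small}
For fixed $L$, one can compute $T(N,K)$, and a piece bounded by each of its
pairs, in time polynomial in $N$ and $K$.
\end{lemma}

\begin{proof}
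Letters are handled directly. We build requests from right to left. The
\emph{profile} of a nonempty suffix records its $h$-value, its number of marks
and its number of window letters. For each $m\in M$ it also records the largest
credit, if any, with which a play on the suffix can produce the $h$-value $m$.
It does so separately for plays that are already strong and for plays that are
not.

Credits are at most $K$, so there are at most $|M|(K+1)(N+1)(K+2)^{2|M|}$
profiles. A larger credit permits every continuation that a smaller one permits.
Hence the profile after prepending a mark, an ordinary letter or a window letter
can be computed from the previous profile in polynomial time.
By~\eqref{eq:plays}, the profile of a complete request $b$ determines $h(b)$ and
$S(b)$. A breadth-first search through the profiles proves the lemma.
\end{proof}

\subsection{The Lower Bounds}

Suppose that $L$ is not elastic. By~\eqref{eq:losing} and $\omega$-regularity,
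we can fix an ultimately periodic losing sequence over $T_\infty$. Given $n$,
put $N=n$ and $K=pn^2$. Since $T_\infty\subseteq T(N,K)$, Lemma~\ref{lem:small}
turns this sequence, in polynomial time, into an $(N,K)$-challenge
\[
 w=w_0w_1^\omega
\]
that is not strongly met. The number of pieces in $w_0w_1$ does not depend on
$n$.

We build a network of one \emph{controller} and $K$ \emph{workers}. The workers
are divided into \emph{teams} $1,\dots,n$ of $pn$ workers each. In every request
of $w_0w_1$, fix a bijection between the marks and the workers. A worker is
either idle or busy, and it starts idle. There are three kinds of actions.
\begin{itemize}
\item Each worker has a private invisible \emph{work} action, which takes it
from busy to idle.
\item For each window position $x$ of $w_0w_1$ and each team $i$, there is an
action $(x,i)$ of the controller and the workers of team $i$. It requires these
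workers to be idle and makes them busy. We say that it \emph{starts} team $i$.
\item For each other unmarked position $x$, there is an action $x$ of the
controller and the workers whose marks lie in the slot of $x$, if any. It
requires these workers to be idle and leaves them idle.
\end{itemize}
The actions $(x,i)$ and $x$ are labeled by the letter at $x$. This interface has
size $n^{O(1)}$. As the controller we allow any finite deterministic automaton
without dead ends that goes through the unmarked positions of $w$ in order. Its
only freedom is the choice of the $n$ teams started in each window.

\begin{lemma}\label{lem:gadget}
For every such controller, the following hold.
\begin{enumerate}
\item[(i)] All runs of the network are progressive.
\item[(ii)] Let $\ample(s)$ consist of the first enabled work action, in a fixed
order, if there is one. Otherwise let $\ample(s)=\en(s)$. This is an ample
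reduction with at most $K+1$ states for each state of the controller.
\item[(iii)] If the controller can start $n$ different teams in every window,
then some run has its label in $L$.
\item[(iv)] If a run starts some team twice in every window, then its label is
not in $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
A worker acts once per start, so the controller acts infinitely often in every
run. After a window, each worker must be idle when the controller passes the
slot of its mark. So every enabled work action is performed before the current
request ends. This proves (i), and shows that all workers are idle between
pieces.

In (ii), C0 and C2 are clear. C1 holds because a busy worker can take part only
in its work action. Every cycle contains an action of the controller, and hence
a state with $\ample(s)=\en(s)$. By C1, an enabled action stays enabled until it
is ample, so C3 follows. In every reachable state of the reduced graph, the busy
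workers form a final part of one team. This gives the bound.

For (iii), let the controller start every team once in each window, and let each
worker act at the position of its mark. The label is $w$.

For (iv), consider the part of the run that belongs to one request. It contains
exactly $n\cdot pn=K$ work actions. The last action of each started worker
occurs in the slot of its mark or earlier, and we assign it to that mark. Every
other work action precedes a further start of the same worker, so it lies in a
slot of the window. We assign these actions to the remaining marks in any way.
Since some team is started twice, at least $pn$ work actions lie in the $n$
slots of the window. So the label of this part is a strong grant. The challenge
is not strongly met, and hence the label of the run is not in $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We reduce from the Hamiltonian path problem. Given a directed graph on
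$\{1,\dots,n\}$, add a loop at every vertex. Let the controller remember its
position and the last team started, and let the teams started in a window form
an arbitrary walk in the graph. If the graph has a Hamiltonian path,
Lemma~\ref{lem:gadget}(iii) applies. If not, every walk with $n$ vertices
repeats a vertex, and (iv) applies to every run. By (i) and (ii), this is a
polynomial-time reduction to $\Viol(L)$.

Now let $n$ be even, and let $B$ be a monitor over the same interface, with
$|B|$ states. For a set $X$ of $n/2$ teams, consider the controller that, in
every window, starts the teams of $X$ in increasing order and then the other
teams in increasing order. The reduced graph has a single run $\rho_X$. It is
ultimately periodic, and $B$ accepts it by (i) and (iii). Fix an ultimately
periodic accepting computation of $B$ on each $\rho_X$.

Each passage of $\rho_X$ through a window has two halves, each consisting of
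$n/2$ starts and their work actions. The \emph{signature} of the passage records
the request of $w_0w_1$ to which it belongs, the states of $B$ before, between
and after the two halves, and whether $B$ visits an accepting state in the
second half. There are $O(|B|^3)$ signatures.

Suppose that $\binom{n}{n/2}$ exceeds the number of signatures. Then there is an
$X$ all of whose signatures also occur for other sets. For each of its
signatures, choose such a set $Y\ne X$. In every passage of $\rho_X$, replace
the second half by the second half for the chosen $Y$. The resulting sequence is
accepted by $B$. It is ultimately periodic, so it is the single run of the
reduced graph for some finite controller that has no choices. In every window,
this controller starts the teams of $X\setminus Y\ne\emptyset$ twice. By (iv),
its network has no run with label in $L$, which contradicts the choice of $B$.
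Hence $|B|^3=\Omega\bigl(\binom{n}{n/2}\bigr)$.
\end{proof}

\subsection{Deciding Elasticity}

By~\eqref{eq:losing}, it suffices to compute $T_\infty$. The pairs that bound a
letter are known. So we must decide whether a given pair $(m,S)$ is
\emph{persistent}, meaning that it bounds an $(N,K)$-request for all $N$ and
$K$. We reduce this to the study of requests of the form $y\,u\,(g\mk)^K z$ with
window $y$.

For an unmarked word $u$ and $x\in M$, let $\kappa_u(x)\in\nat\cup\{\infty\}$ be
the least number of copies of $\tau$ that must be inserted before letters of $u$
to obtain the $h$-value $x$. Define $\kappa^+_u(x)$ in the same way, requiring
at least $p$ copies before a single letter.

A \emph{scheme} consists of elements $m_y,m_u,m_g\in M$ and $m_z\in
h(\Sigma^+)$, with $m_gh(\tau)$ idempotent, and of three cost functions
$C_y,C_u,C_g\colon M\to\nat\cup\{\infty\}$. Its \emph{value} is
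$m_ym_um_gh(\tau)m_z$. It is \emph{realizable} if for every $n$ there are words
$y,u,g$ with $h$-values $m_y,m_u,m_g$ such that
\begin{equation}\label{eq:real}
 |y|\ge n,\qquad \kappa^+_y\ge\min(C_y,n),\qquad
 \kappa_u\ge\min(C_u,n),\qquad \kappa_g\ge\min(C_g,n).
\end{equation}

A play on a scheme starts with the element $m_z$ and credit $0$, and has one or
more rounds. In a round, it first either multiplies the element on the left by
$h(\tau)$ or gains one credit. It then multiplies on the left by some $x$ and
pays $C_g(x)$. After the last round it multiplies on the left twice more, paying
according to $C_u$ and then $C_y$. The credit must never be negative, so only
finite costs can be paid. The final element is an \emph{outcome} if it is
$\equiv$ to the value of the scheme.

\begin{lemma}\label{lem:scheme}
A pair $(m,S)$ is persistent if and only if some realizable scheme has value $m$
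and all its outcomes in $S$. The scheme can be chosen with all finite costs at
most $|M|+1$.
\end{lemma}

\begin{proof}
Suppose that such a scheme exists. Given $N$ and $K$, take words
satisfying~\eqref{eq:real} for some $n>\max(N,K)$, and a nonempty $z$ with
$h(z)=m_z$. The request $b=y\,u\,(g\mk)^Kz$ with window $y$ has $h$-value $m$. A
strong play on $b$ inserts fewer than $n$ letters. By~\eqref{eq:real}, it pays
in each factor at least the cost given by the scheme, so it induces a play on
the scheme. By~\eqref{eq:plays}, $S(b)\subseteq S$. Shortening the window gives
the required $(N,K)$-request.

Conversely, let $(m,S)$ be persistent. For each $n\ge2$, take a request bounded
by $(m,S)$, with a window $y$ of length $n$ and with sufficiently many marks.
Color each pair of marks by $(h(g),\min(\kappa_g,n))$, where $g$ is the factor
strictly between them, with its marks ignored. By Ramsey's theorem, there are
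$n+1$ marks all of whose pairs have the same color. Keep only the last $n$ of
these marks. The request becomes
\[
 y\,u\,g_1\mk\,g_2\mk\cdots g_n\mk\,z ,
\]
where all words $g_i\tau\cdots\tau g_j$ with $i\le j$ have the same color. In
particular, $h(g_1\tau)$ is idempotent. Pass to an infinite set of values of $n$
on which the $h$-values of $y,u,g_1,z$ are constant, and on which
$\min(\kappa^+_y,n)$, $\min(\kappa_u,n)$ and $\min(\kappa_{g_1},n)$ converge
pointwise in $\nat\cup\{\infty\}$. The limits form a realizable scheme with
value $m$.

Consider a play on this scheme with $K$ rounds. For all large $n$ in our set,
the finite costs of the scheme equal the true costs. Take such an $n>K$ and keep
only the last $K$ marks. The factor $g_1\tau\cdots\tau g_{n-K+1}$ has the same
color as $g_1$, so the play can be carried out as a strong play on this request.
By~\eqref{eq:plays}, every outcome is in $S$.

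Finally, lower all finite costs above $|M|+1$ to $|M|+1$. The scheme stays
realizable, and we claim that it has no new outcomes. Suppose that a play pays a
lowered cost. Before the first such payment, its credit is at least $|M|$ at the
end of some round. The credit rises by at most one per round. So the round
boundaries at which it first equals $0,1,\dots,|M|$ occur in this order, and two
of them carry the same element of $M$. The rounds between these two gain credit
and pay only unchanged costs. By repeating them often enough, the play can
afford all the original costs and reach the same final element.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
There are finitely many schemes whose finite costs are at most $|M|+1$. The
outcomes of each can be computed by reachability in a one-counter automaton. It
remains to decide realizability.

A \emph{distance automaton} is a nondeterministic finite automaton with
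nonnegative integer weights on its transitions. It maps a word to the least
weight of an accepting path, or to $\infty$ if there is none. By Hashiguchi's
theorem~\cite{hashiguchi}, it is decidable whether the finite values of such an
automaton are bounded.

For fixed $x$, the functions $u\mapsto\kappa_u(x)$ and $u\mapsto\kappa^+_u(x)$
are computed by distance automata, since fewer than $2p$ insertions before each
letter suffice. The conditions~\eqref{eq:real} constrain $y$, $u$ and $g$
separately. For each of the three, the words that have the required $h$-value
and respect the finite costs form an effectively regular set $W$. We must decide
whether $f$ is unbounded on $W$, where $f$ is the minimum of the functions whose
prescribed cost is $\infty$, together with the length in the case of $y$. Here
an empty minimum is $\infty$, and the value $\infty$ counts as unbounded. The
function $f$ is computed by a distance automaton. So we test whether it is
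finite on all of $W$, and if it is, we apply Hashiguchi's theorem to its
restriction to $W$.

By Lemma~\ref{lem:scheme}, $T_\infty$ is computable. By~\eqref{eq:losing},
elasticity is then an emptiness test for an $\omega$-regular language.
\end{proof}

\section{Edges and Patterns}
\label{edges}

For everyday formulas it is convenient to have rules that can be applied by
inspection, like those of~\cite{pc}. Grants move only stuttering steps, and a
finite union of elastic languages is elastic. This gives three rules at once:
\begin{itemize}
\item If $A$ is closed under stuttering, then $A$ is reducible.
\item If $F$ and $G$ are reducible, then so is $F\land G$.
\item If $A$ is closed under stuttering and $F$ is reducible, then so is
$A\Rightarrow F$.
\end{itemize}
The next rule allows free use of ``next''. Call a formula \emph{universal} if it
is built by $\land$, $\lor$, $\nxt$ and $\alw$ from formulas that are closed
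under stuttering. If $A$ is closed under stuttering, then both $\eu A$ and its
negation $A\lor\nxt\lnot A$ are universal.

\begin{theorem}\label{thm:syntax}
Let $F$ be built by $\land$ and $\lor$ from formulas $G$ and $\evt\alw G$, with
each $G$ universal. Then $F$ is reducible. Moreover, a network has a run
violating $F$ if and only if it has a progressive run violating $F$.
\end{theorem}

\begin{proof}
Let $F$ have $q$ occurrences of $\nxt$. A violation of $F$ satisfies a disjunct
$E_0\land\alw\evt E_1\land\dots\land\alw\evt E_k$ of the disjunctive normal form
of $\lnot F$. Here the $E_i$ are built by $\land$, $\lor$, $\nxt$ and $\evt$
from formulas closed under stuttering, and together they have at most $q$
occurrences of $\nxt$.

A \emph{witness} for $E_i$ at a position $j$ chooses a true side of each
disjunction and a position for each $\evt$. It evaluates every occurrence of a
subformula that it uses at a single position, which is at least $j$. If it
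evaluates a subformula $\nxt E$ at position $l$, we say that it \emph{protects}
letter $l$.

Suppose that we delete some unprotected letters $\tau$ and insert finitely many
$\tau$ directly before each of some unprotected letters, and that the word stays
infinite. Let $\pi(l)$ be the number of letters of the new word that come from
the first $l$ old letters or were inserted before them. The map $\pi$ is
monotone and unbounded. A formula closed under stuttering has the same value at
$l$ in the old sequence as at $\pi(l)$ in the new one. If letter $l$ is
protected, then $\pi(l+1)=\pi(l)+1$. By induction on the formula, $E_i$ holds at
$\pi(j)$.

Now take a $(q+1,q+1)$-challenge. Choose a witness for $E_0$ at position $0$.
For each $i\ge1$, choose witnesses for $E_i$ at infinitely many positions, so
far apart that no request contains protected letters of two of them. Each
request then has at most $q$ protected letters. So it has an unprotected mark
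and an unprotected window letter, and we move the former directly before the
latter. The new word still violates $F$, and the challenge is met.

For the last assertion, take any violating run. Choose the witnesses so sparsely
that infinitely many letters are unprotected. Visit these letters in order,
considering the invisible actions in rotation. Insert the action under
consideration before the current letter if it is enabled there and independent
of all later actions. The limit is a run that still violates $F$. It is
progressive, because an action that contradicted progress would have been
inserted at its next turn, and every action is dependent on itself.
\end{proof}

Thus each of the following patterns can be checked exactly on the reduced graph,
in polynomial time for fixed $k$, and with no assumption on runs:
\[
\begin{array}{ll}
\text{Immediate response:} & \alw(\eu a\Rightarrow\nxt\eu b)\\[2pt]
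\text{Deadline:} & \alw(\eu a\Rightarrow\nxt b\lor\nxt^2b\lor\dots\lor\nxt^kb)\\[2pt]
\text{Minimum width:} & \alw(\eu a\Rightarrow\nxt a\land\nxt^2a\land\dots\land\nxt^ka)\\[2pt]
\text{Separation:} & \alw(\eu a\Rightarrow\nxt\lnot\eu b)
\end{array}
\]
For $k\ge2$, none of them is closed under stuttering. The requirement on the
press in the introduction is a deadline.

Unlike closure under stuttering, reducibility is not preserved by negation. The
negation of the separation pattern is
\begin{equation}\label{eq:hard1}
 \evt(\eu a\land\nxt\eu b).
\end{equation}
Start with $a$ and $b$ false, and let $x=\{a\}\,\tau\,\{b\}\,\{a,b\}$. The word
$x^\omega$ violates~\eqref{eq:hard1}. Take $x^{2N}$ as a request, with the
letters $\tau$ of the last $N$ copies marked. In any grant, the last mark that
moves leaves its slot empty, and this makes the formula true.
So~\eqref{eq:hard1} is not reducible, and checking it is coNP-hard.

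A second hard formula, where $\ea b$ says that $b$ changes, is
\begin{equation}\label{eq:hard2}
 \evt(a\land\nxt a\land\lnot\ea b).
\end{equation}
From the same initial valuation it is violated by
$\{a\}\{b\}^N\{a\}\tau^\omega$. Every grant of the request
$\{b\}^N\{a\}\mk^N\tau$ makes it true. In~\eqref{eq:hard1} the stuttering steps
cannot leave their places, while in~\eqref{eq:hard2} the window cannot receive
them.

\section{Discussion and Related Work}
\label{discussion}

Most work on ``next'' and partial-order reduction aims to establish closure
under stuttering. Peled and Wilke~\cite{pw} showed that the closed LTL
properties are those expressible without ``next''. Peled, Wilke and
Wolper~\cite{pww} gave a decision procedure for closure, and P\u{a}un and
Chechik~\cite{pc} gave syntactic rules for edges. Theorems~\ref{thm:main}(c)
and~\ref{thm:syntax} provide a decision procedure and rules for the larger class
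of reducible formulas.

Several authors have looked beyond ordinary closure. Ku\v{c}era and
Strej\v{c}ek~\cite{ks} proved generalized stuttering principles for formulas
with bounded nesting of ``next'' and ``until''. Bene\v{s} et al.~\cite{benes}
studied partial-order reduction for state/event LTL. The work closest in aim to
ours is that of Paviot-Adet, Poitrenaud, Renault and Thierry-Mieg~\cite{pprt}.
They consider properties that survive the removal of stuttering steps, or their
addition. They obtain semi-decision procedures from structural reductions, which
shorten runs. For exact checking with ample sets, neither of these conditions is
sufficient unless $\mathrm{P}=\mathrm{NP}$: formula~\eqref{eq:hard1} survives
removal, formula~\eqref{eq:hard2} survives addition, and both are hard.

Amarilli and Paperman~\cite{ap} study whether one given finite partial order has
a linearization in a fixed regular language. Our input describes a whole system
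of infinite runs, and it comes with the guarantee of Lemma~\ref{lem:sim}.
Bounding the amount of reordering in order to obtain a finite automaton, as in
Lemma~\ref{lem:monitor}, is a familiar device in trace theory~\cite{traces,mu}.
The new point is that elasticity makes a constant bound sufficient, and that
without elasticity no polynomial-size monitor of any design works.

Our results have some limits. The positive part uses the fact that ample sets
let only invisible events overtake. It does not cover reductions without this
feature. Its general form also uses progress, which we have removed only for the
formulas of Theorem~\ref{thm:syntax}. The lower bounds hold with or without
progress, by Lemma~\ref{lem:gadget}(i). Finally, the exponent $c$ depends on the
property. We have not optimized it or the decision procedure, and we report no
experiments.

\section{Summary and Conclusion}
\label{conclusion}

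Closure under stuttering is sufficient for exact and efficient checking on a
reduced state graph, but it is not necessary. For ample reductions of networks
with progress, and for a fixed $\omega$-regular property, monitors of polynomial
size exist exactly when the violations are elastic. Unless
$\mathrm{P}=\mathrm{NP}$, the same decidable condition characterizes the
properties that any algorithm can check in polynomial time from the network and
its reduced graph. In particular, immediate responses, fixed deadlines and fixed
minimum widths can be written directly with edges and verified with the
reduction left in place.

\end{document}
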